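# What Does the Search Contribute to Feedback-Based Tree Search?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feedback-based tree search (Jiang et al., 2018) trains a policy to match the *value* that a depth-$d$ search reports at its root. We ask what this feedback is worth. In the worst case it cannot speed up learning. After $K$ evaluations of deterministic policies, the minimax error of a deterministic learner is exactly $\gamma^K$, the rate of plain policy iteration, even if it is given the root values of every depth, including $V^*$. We then determine, up to universal constants, the error of the algorithm itself when it samples $L$ transitions per action. Its iterates have worst-case error $\min\{1,\gamma^K+(1-\gamma)^{-2}L^{-1/2}\}$ at every depth. Its fixed points have worst-case error $\min\{1,[L(1-\gamma^d)]^{-1/2}\}$. Depth therefore acts as a substitute for one-step samples.

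## 1 Introduction

A tree search that uses a policy to evaluate its leaves is a natural teacher for that policy. If the student copies the *action* recommended by an exact search of depth $d$, its suboptimality shrinks by a factor of $\gamma^d$ per round, where $\gamma$ is the discount factor (Efroni et al., 2018).

The feedback-based tree search (FBTS) algorithm analyzed by Jiang et al. (2018) uses a different signal. The search returns one number per root, its estimate of the root's value. The new policy is chosen so that its one-step value, estimated from $L$ sampled transitions, is close to that number. The performance bound for FBTS contains the term $\gamma^{Kd}$, which suggests that deeper search reduces the number $K$ of iterations.

A root value, however, says how well one can do without saying how. This raises a question that, to our knowledge, has not been asked: *what can a policy gain from root values, and how does the gain depend on the depth?*

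**Main Contributions.** All values are scaled to $[0,1]$.

1. We show that root values do not improve on the worst-case rate $\gamma^K$ of policy iteration. This holds for any method of combining them with exact policy evaluations, with no restriction on memory or computation. We give versions for randomized learners and for stochastic policies (Theorem 1).
2. We find the worst-case error of the $K$-th FBTS iterate for all $K$, $L$ and $d$, up to universal constants. It does not depend on $d$. Even with a perfect search, the iterates can cycle between poor policies (Theorem 2).
3. We find the worst-case error of FBTS fixed points, which does depend on $d$. Up to the effective horizon, multiplying the depth by some factor is equivalent to multiplying $L$ by that factor (Theorem 3). Adding a clock to the state attains this bound. For accuracy $\epsilon$, it lowers the required $L$ from order $(1-\gamma)^{-4}\epsilon^{-2}$ to order $(1-\gamma^d)^{-1}\epsilon^{-2}$.

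## 2 Related Work

Guo et al. (2014), Anthony et al. (2017) and Silver et al. (2017) train policies on the moves chosen by a search. Efroni et al. (2019) show that the way a lookahead policy is combined with partial evaluation determines whether the iteration contracts. In all of these works the learner receives the search's actions. Our results concern learners that do not. In particular, they concern the loss that Jiang et al. (2018) analyze, and not the log-likelihood loss used in their experiments.

Lower bounds of order $\gamma^K$ are known for methods that query the Bellman operator (Goyal & Grand-Clément, 2023; Lee & Ryu, 2023). For methods that evaluate policies exactly, the closest result we know is that of Johnson et al. (2023), which covers policy mirror descent. Theorem 1 allows arbitrary update rules and also reveals $V^*$ to the learner. Its proof uses combination locks (Koenig & Simmons, 1993) and a resisting oracle (Nemirovski & Yudin, 1983), with a new balancing construction for stochastic policies. The lower bounds of Krishnamurthy et al. (2025) and Li (2026) for learning from a reset distribution arise from sampling and restricted policy classes. Theorem 1 involves neither.

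The upper bound in Theorem 2 follows the classical analysis of approximate policy iteration, and its lower bound adapts the classical chain example (Bertsekas & Tsitsiklis, 1996; Scherrer & Lesner, 2012). In that example an adversary supplies the errors. Here the algorithm has to produce them itself, at every depth.

It is well known that a nonlinear loss applied to a sampled Bellman residual penalizes variance (Baird, 1995; Antos et al., 2008). Theorem 3 measures how search weakens this penalty. Its proof uses the moment bound of Scarf (1958) and a total-variance argument in the style of Azar et al. (2013).

## 3 Problem Formulation

Consider a Markov decision process (MDP) with measurable state space $\mathcal S$, a finite set of $A\ge2$ actions, transition kernel $p$ and discount factor $\gamma\in(0,1)$. Rewards $r(s,a)$ lie in $[0,1-\gamma]$, so all values lie in $[0,1]$. Policies are stationary and deterministic unless stated otherwise.

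We write $V^\pi$ and $Q^\pi$ for the value functions of a policy $\pi$, $P_\pi$ for its transition operator, and $T_\pi V=r_\pi+\gamma P_\pi V$. The Bellman operator is $TV=\max_\pi T_\pi V$, its fixed point is $V^*$, and $\pi^*$ is an optimal policy. We allow $d=\infty$, with $T^\infty V=V^*$ and $\gamma^\infty=0$. Since $V^\pi\le TV^\pi$ and $T$ is monotone, any two policies satisfy

$$T_{\pi'}V^\pi\le TV^\pi\le T^2V^\pi\le\cdots\le V^*. \tag{1}$$

The *error* of $\pi$ is $\mathrm{err}(\pi)=\|V^*-V^\pi\|_\infty$. For a distribution $\nu$, we write $\nu f=\int f\,d\nu$ and $\|f\|_{1,\nu}=\nu|f|$.

## 4 Algorithms with Root-Value Feedback

**FBTS.** Iteration $k$ fits a value function $V_k$ to rollouts of $\pi_k$. It then samples roots $s$ from a distribution $\rho_1$ and runs a depth-$d$ search from each, obtaining a value $\hat U_k(s)$. For each action it draws $L$ independent successors $s'_j\sim p(\cdot\mid s,a)$ and forms

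$$\hat Q_k(s,a)=r(s,a)+\frac{\gamma}{L}\sum_{j=1}^L V_k(s'_j).$$

The policy $\pi_{k+1}$ minimizes the average of $|\hat U_k(s)-\hat Q_k(s,\pi(s))|$ over a class $\bar\Pi$. Our $L$ is the $L_1$ of Jiang et al. (2018).

**Root-Value Learners.** To separate the limits of this loss from the limits of its inputs, we also consider the following model. A learner knows the states, the actions and $\gamma$. It adaptively submits policies $\pi_0,\dots,\pi_{K-1}$. After submitting $\pi$, it receives the complete tables

$$Q^\pi,\quad TV^\pi,\quad T^2V^\pi,\quad\dots,\quad V^*.$$

It then outputs a policy $\pi_K$.

The learner may do anything with these tables, but it has no other access to the transitions. In particular, it cannot ask for the average root value over the successors of an action. FBTS does not do this either.

## 5 Assumptions

To isolate the effect of the search on FBTS, we remove every source of error except the finiteness of $L$.

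**Assumption 1 (Exact Evaluation and Search).** We have $V_k=V^{\pi_k}$ and $\hat U_k=T^dV^{\pi_k}$.

The partial rollouts at the leaves then have no effect, because $T_\pi V^\pi=V^\pi$. For a current policy $\pi$, let $\hat Q^\pi$ be the one-step estimate built from $V^\pi$. Define the expected loss of an action and the *excess loss* of $\pi$ by

$$\ell^\pi(s,a)=\mathbf E\,\bigl|(T^dV^\pi)(s)-\hat Q^\pi(s,a)\bigr|,\qquad \xi^\pi(s)=\ell^\pi(s,\pi(s))-\min_a\ell^\pi(s,a).$$

**Assumption 2 (Exact Classification).** The action $\pi_{k+1}(s)$ minimizes $\ell^{\pi_k}(s,\cdot)$. Ties are broken by a fixed order on the actions.

A *fixed point* is a policy that this update leaves unchanged. On a finite MDP, these assumptions describe FBTS with tabular classes as all its sample sizes other than $L$ grow. Theorem 1 uses neither assumption, and Lemmas 1 and 2 hold for every policy.

## 6 Complexity Analysis

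We begin by locating the search in the loss. Full proofs are in the supplementary material.

**Lemma 1 (Cancellation).** *Let $U=T^dV^\pi$. For every policy $\pi'$,*

$$\|U-T_{\pi'}V^\pi\|_{1,\rho_1}=\|U-TV^\pi\|_{1,\rho_1}+\|TV^\pi-T_{\pi'}V^\pi\|_{1,\rho_1}. \tag{2}$$

*Moreover,*

$$\ell^\pi(s,a)=U(s)-Q^\pi(s,a)+2\,\mathbf E\bigl(\hat Q^\pi(s,a)-U(s)\bigr)_+. \tag{3}$$

*Proof.* Equation (2) follows from (1), and (3) from $|x|=x+2(-x)_+$. ∎

The first term on the right of (2) does not depend on $\pi'$. With exact one-step values, the minimizers over *any* class $\bar\Pi$ are therefore those of direct policy iteration (Lazaric et al., 2016), whatever the depth.

This is consistent with the bound of Jiang et al. (2018). Their approximation term $\mathbb D_1^d$ is at least $\|T^dV^\pi-TV^\pi\|_{1,\rho_1}$ for every $\pi\in\bar\Pi$. It need not vanish when $\bar\Pi$ contains all policies, and it offsets the apparent gain from $\gamma^{Kd}$.

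One might hope that another loss would make better use of the same numbers. The next result rules this out.

**Theorem 1 (Root Values Do Not Accelerate).** *Fix $\gamma$, $K$, $A\ge2$ and an integer $m\ge1$. In each case below, every root-value learner of the stated kind satisfies the bound on some MDP with $A$ actions.*

*(a) Suppose all policies are deterministic. A deterministic learner has $\mathrm{err}(\pi_K)\ge\gamma^K$, and a randomized learner has $\mathbf E\,\mathrm{err}(\pi_K)\ge\gamma^{2K+1}$.*

*(b) A deterministic learner that may use stochastic policies has*

$$\mathrm{err}(\pi_K)\ge\bigl[\gamma^m(1-A^{-m})\bigr]^{K+1}.$$

*(c) Suppose the tables are rounded down to multiples of $\delta\in(0,1)$. A randomized learner that may use stochastic policies has $\mathrm{err}(\pi_K)\ge(1-\delta)\gamma^{m(K+1)-1}$ with probability at least $1-(K+1)A^{-m}/\delta$.*

Policy iteration ignores the root values and guarantees $\mathrm{err}(\pi_K)\le\gamma^K$, so the first bound in (a) is exact. With $m=1$ and many actions, (b) and (c) give the same rate. For any $A$, taking $m=\lceil\log_A\frac1{1-\gamma}\rceil$ in (b) gives error at least $\gamma^{(m+1)(K+1)}$.

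For finite $L$, the search does not cancel. By (3), it enters the choice of action only through a penalty on samples that overshoot the root value. The next two theorems measure the consequences.

**Theorem 2 (Iterates).** *Under Assumptions 1 and 2, for every $d\le\infty$,*

$$\mathrm{err}(\pi_K)\le\gamma^K+\frac{1}{2(1-\gamma)^2\sqrt L}.$$

*Conversely, for every $K$ there is a finite two-action MDP with $\mathrm{err}(\pi_K)\ge\gamma^K$. If $\gamma\ge1/2$, then for every $L$ there are also a finite two-action MDP and an initial policy such that, for all $K$ and all $d\le\infty$,*

$$\mathrm{err}(\pi_K)\ge\frac1{200}\min\Bigl\{1,\frac1{(1-\gamma)^2\sqrt L}\Bigr\}.$$

The last bound comes from a cycle. Policies that nearly minimize their own loss behave much better.

**Lemma 2 (Excess Loss and Performance).** *For every policy $\pi$, distribution $\nu$, $L\ge1$ and $d\le\infty$,*

$$\|V^*-V^\pi\|_{1,\nu}\le\sum_{t=0}^\infty\gamma^t\,\nu P_{\pi^*}^t\,\xi^\pi+\frac{3}{\sqrt{L(1-\gamma^d)}}.$$

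If $\nu P_{\pi^*}^t\le C_t\rho_1$ for each $t$, the first term is at most $(\sum_t\gamma^tC_t)\|\xi^\pi\|_{1,\rho_1}$. The lemma thus also covers restricted classes and inexact classification, through their excess loss.

*Sketch of Proof.* Suppose the optimal action has one-step noise of standard deviation $\sigma$, and the search sees a further gain $g$ beyond it. The loss can conceal an advantage of at most $\sqrt{g^2+\sigma^2}-g$. Within a window of $d$ steps, concealed advantages therefore add in squares, while across windows they add linearly.

The difficulty is that $\sigma$ measures the variation of $V^\pi$ along trajectories of $\pi^*$, to which the usual total-variance bound does not apply. We replace $V^\pi$ by the value of an optimal stopping problem, whose variances telescope. The slack in Jensen's inequality pays for the replacement, so $L$ need not be large relative to the horizon. ∎

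**Theorem 3 (Fixed Points).** *Under Assumptions 1 and 2, every fixed point satisfies*

$$\mathrm{err}(\pi)\le\frac3{\sqrt{L(1-\gamma^d)}}.$$

*Conversely, for all $\gamma\ge1/2$, $L\ge1$ and $d\le\infty$, there is a finite two-action MDP on which FBTS converges, from every initial policy, to a fixed point with*

$$\mathrm{err}(\pi)\ge\frac1{200}\min\Bigl\{1,\frac1{\sqrt{L(1-\gamma^d)}}\Bigr\}.$$

Convergence can be forced by using time-dependent policies, as in Bagnell et al. (2003) and Scherrer & Lesner (2012).

**Corollary 1.** *Add a clock to the state, end the process at time $K$, and run $K$ iterations under Assumptions 1 and 2. The resulting time-dependent policy, continued arbitrarily, has error at most $\gamma^K+3/\sqrt{L(1-\gamma^d)}$ in the original MDP.*

*Proof.* The update at time $t$ depends only on the policy at later times. By backward induction, $\pi_K$ is a fixed point of the clocked MDP. Apply Theorem 3 and note that truncation lowers the optimal value by at most $\gamma^K$. ∎

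**Search Depth.** The quantity $1-\gamma^d$ has order $\min\{1,d(1-\gamma)\}$. At a fixed point, depth $d$ is therefore worth a factor of order $\min\{d,1/(1-\gamma)\}$ in $L$. It does not change the worst-case order of the error of the iterates.

Even this gain only reduces a bias that the loss itself creates. If the search output is replaced by the constant $1$, no sample can overshoot it. The update is then exact policy iteration for every $L\ge1$. To obtain the rate $\gamma^{Kd}$, the learner needs information outside the model of Section 4, such as the root's action.

## 7 Case Study: Fight or Wait

The following example can be checked by hand. There is one decision state. *Waiting* pays nothing and returns to it. *Fighting* pays $(1-\gamma)/2$ and ends, with equal probability, in an absorbing win of value $1$ or an absorbing loss of value $0$. A search of any depth reports $1/2$.

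Let $e_L$ be the expected absolute value of the average of $L$ independent random signs. Their sum $S$ has $\mathbf ES^2=L$ and $\mathbf ES^4\le3L^2$. Hölder's inequality gives $\mathbf E|S|\ge(\mathbf ES^2)^{3/2}/(\mathbf ES^4)^{1/2}$, so

$$e_L\ge1/\sqrt{3L}. \tag{4}$$

Fighting always has loss $\gamma e_L/2$. Waiting has loss $(1-\gamma)/2$ if the current policy fights, and $1/2$ if it waits. Hence FBTS switches action at every iteration whenever $3L<\gamma^2/(1-\gamma)^2$.

For example, take $\gamma=0.99$ and $L=3000$. With a perfect search and a perfect value function, FBTS alternates forever between the optimal policy and one that earns nothing. With the constant target $1$ and $L=1$, every update chooses to fight.

## 8 Conclusion & Future Work

Root values do not improve the worst-case rate of policy iteration. In FBTS they set the threshold of a penalty on noisy actions, and greater depth weakens that penalty by the amount given in Theorem 3.

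Two cases with stochastic policies remain open. With few actions, Theorem 1(b) and (c) leave room for a logarithmic saving in the number of rounds. We also have no lower bound when randomization, stochastic policies and infinite-precision tables are all allowed together.

# Supplementary Material

## A Outline

Sections B.1–B.4 prove Theorem 1, Theorem 2, Lemma 2 and Theorem 3, in that order. Notation introduced in a section is local to it. A state is *passive* if all its actions have the same reward and transition law. An *absorbing state of value $x$* is a passive self-loop with reward $(1-\gamma)x$.

## B Proofs

### B.1 Proof of Theorem 1

Parts (a) and (c) use a lock with states $c_0,c_1,\dots$, an absorbing sink of value $0$, and a hidden code $a_0,a_1,\dots$ of actions. For $i\ge1$, action $a_i$ moves from $c_i$ to $c_{i-1}$. Action $a_0$ stays at $c_0$ and pays $1-\gamma$. Every other action leads to the sink, and all other rewards are zero.

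Thus $V^*(c_i)=\gamma^i$. For any $V\ge0$ that vanishes at the sink,

$$(TV)(c_0)=1-\gamma+\gamma V(c_0),\qquad (TV)(c_i)=\gamma V(c_{i-1})\quad(i\ge1). \tag{B.1}$$

These formulas do not involve the code.

**Part (a).** For a deterministic policy $\pi$, let $f(\pi)$ be the least $i$ with $\pi(c_i)\ne a_i$. Then $V^\pi(c_i)=\gamma^i\mathbf 1\{i<f(\pi)\}$, so $\mathrm{err}(\pi)=\gamma^{f(\pi)}$. Also $Q^\pi(c_i,\cdot)=0$ for $i>f(\pi)$. By (B.1), the entire reply is determined by $\pi$ and $a_0,\dots,a_{f(\pi)}$.

Against a deterministic learner, choose $a_k\ne\pi_k(c_k)$ successively for $k=0,\dots,K$. This ensures $f(\pi_k)\le k$, so each reply depends only on letters already chosen. The output loses $\gamma^K$ at $c_K$. This argument needs no states beyond $c_K$.

Against a randomized learner, fix its random seed and draw the letters independently and uniformly. Put $F_{-1}=-1$ and $F_k=\max_{j\le k}f(\pi_j)$. Then $F_{k-1}$ is a stopping time for the sequence of letters, and $\pi_k$ is determined by the letters up to that time.

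The later letters remain independent and uniform, and each differs from the action of $\pi_k$ with probability at least $1/2$. The first such disagreement bounds $F_k$, so $\mathbf E(F_k-F_{k-1})\le2$ and $\mathbf EF_K\le2K+1$. Jensen's inequality gives expected error at least $\gamma^{2K+1}$. After averaging over the seed, some fixed code attains this bound.

**Part (b).** Let $\alpha=A^{-m}$. Begin with absorbing states $g_{-1}$ and $\bar g_{-1}$ of values $1$ and $0$. We stack blocks $k=0,\dots,K$ above them, with zero rewards.

Block $k$ has decision states $c_1,\dots,c_m$ and passive states $u_1,\dots,u_{m-1}$, $w_1,\dots,w_{m-1}$ and $\bar g_k$. Within the block, write $c_0=u_0=g_{k-1}$, $w_0=\bar g_{k-1}$ and $g_k=c_m$. The transitions are as follows.

- State $u_j$ moves to $u_{j-1}$, and $w_j$ moves to $w_{j-1}$.
- State $\bar g_k$ moves to $u_{m-1}$ with probability $\alpha$ and otherwise to $w_{m-1}$.
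- At $c_j$, one correct action moves to $c_{j-1}$. Every other action moves to $u_{j-1}$ with probability $\theta_k$ and otherwise to $w_{j-1}$.

When the learner names $\pi_k$, we fix the parameters of block $k$. At each $c_j$, declare correct an action to which $\pi_k$ gives least probability. The product $z$ of these probabilities is at most $\alpha$. Set $\theta_k=(\alpha-z)/(1-z)$. Under $\pi_k$, both $g_k$ and $\bar g_k$ then reach $g_{k-1}$ after $m$ steps with probability $\alpha$, and $\bar g_{k-1}$ otherwise.

We must show that the reply to $\pi_k$ does not depend on the parameters of later blocks. This is immediate at states in blocks $0,\dots,k$, since transitions only go downward. Let $G_t=T^tV^{\pi_k}$. We first claim that

$$G_t(g_k)\ge G_t(\bar g_k)\ \text{ for all }t\ge0,\quad\text{with equality at }t=0. \tag{B.2}$$

Equality at $t=0$ follows from the choice of $\theta_k$. For $t\le m$, the first $t$ steps from $\bar g_k$ are passive, so

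$$G_t(\bar g_k)=G_0(\bar g_k)=G_0(g_k)\le G_t(g_k).$$

For $t>m$,

$$G_t(g_k)\ge(T_{\pi_k}^mG_{t-m})(g_k)=\gamma^m\bigl[\alpha G_{t-m}(g_{k-1})+(1-\alpha)G_{t-m}(\bar g_{k-1})\bigr]=G_t(\bar g_k).$$

Now consider block $k+1$ with arbitrary parameters. By the equality in (B.2), every action at a state $j$ steps above the pair $(g_k,\bar g_k)$ has $Q^{\pi_k}$-value $\gamma^jG_0(g_k)$. Induction on $t$, using (B.2) for $j=0$, gives

$$G_t(c_j)=G_t(u_j)\ge G_t(w_j)\quad(0\le j<m),\qquad G_{t+1}(c_j)=\gamma G_t(u_{j-1})\quad(1\le j\le m).$$

Indeed, the first relation makes the correct action a maximizer. This yields the second relation and preserves the first.

These recursions involve neither the correct actions nor $\theta_{k+1}$. They also give (B.2) for the pair $(g_{k+1},\bar g_{k+1})$, so the argument extends through all later blocks. Letting $t\to\infty$ covers $V^*$. All replies are therefore consistent with the final MDP.

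Finally, $V^*(g_k)-V^*(\bar g_k)$ is multiplied by $\gamma^m(1-\alpha)$ in each block, starting from $1$. Since $V^{\pi_K}(g_K)=V^{\pi_K}(\bar g_K)\le V^*(\bar g_K)$, the bound follows.

**Part (c).** Use the lock with a uniformly random code. For a stochastic policy $\pi$, put

$$z_k(\pi)=\prod_{km\le i<(k+1)m}\pi(a_i\mid c_i).$$

We have $V^\pi(c_i)\le\gamma^i\prod_{j\le i}\pi(a_j\mid c_j)$. If $z_k(\pi)<\delta$, then $V^\pi(c_i)$ and $Q^\pi(c_i,\cdot)$ are below $\delta$ for all $i\ge(k+1)m$.

Define a surrogate reply in round $k$ by setting these entries to zero, computing the root values from (B.1), and rounding. It depends only on $\pi$ and the letters with $i<(k+1)m$. By (B.1), each root value affected by this change is a discounted copy of an entry that was set to zero. The surrogate therefore equals the true rounded reply whenever $z_k(\pi)<\delta$.

Run the learner on the surrogate replies. Then $\pi_k$ is independent of the letters in $z_k$, so $\mathbf Ez_k(\pi_k)=A^{-m}$. By Markov's inequality and a union bound, with probability at least $1-(K+1)A^{-m}/\delta$ we have $z_k(\pi_k)<\delta$ for all $k\le K$.

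On this event the true and surrogate runs coincide. The output then loses at least $(1-\delta)\gamma^n$ at $c_n$, where $n=m(K+1)-1$. Some fixed code attains the probability bound. ∎

### B.2 Proof of Theorem 2

**Upper bound.** Write $V=V^{\pi_k}$, $U=T^dV$, $\pi'=\pi_{k+1}$ and $\eta=1/(2\sqrt L)$. Each one-step estimate has standard deviation at most $\eta$. Comparing $\pi'$ with a greedy action, and using Jensen's inequality and (1), gives

$$U-T_{\pi'}V\le\ell^{\pi_k}(\cdot,\pi'(\cdot))\le U-TV+\eta.$$

Thus $T_{\pi'}V\ge TV-\eta\ge V-\eta$, which implies $V^{\pi'}\ge V-\eta/(1-\gamma)$. Applying $T_{\pi'}$ gives $V^{\pi'}\ge TV-\eta/(1-\gamma)$. Therefore

$$\mathrm{err}(\pi_{k+1})\le\gamma\,\mathrm{err}(\pi_k)+\frac{\eta}{1-\gamma},$$

and iterating proves the bound.

**First lower bound.** On a deterministic MDP the last term of (3) vanishes, so FBTS is policy iteration. Apply the finite lock from the proof of Theorem 1(a).

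**Second lower bound.** Set

$$b=\frac1{24}\min\Bigl\{1-\gamma,\frac1{(1-\gamma)\sqrt L}\Bigr\},\qquad\lambda=\tfrac32(1-\gamma)b,\qquad h=\frac{\lambda}{\gamma e_L}.$$

Since $\gamma\ge1/2$, we have $(1-\gamma)b<\lambda<b$, and (4) gives $h\le\sqrt3/8<1/4$. Let $x_0=0$ and $z_0=b$, and for $i\ge1$ let

$$x_i=z_{i-1}-b/2,\qquad z_i=\gamma(x_i+b)=\gamma(z_{i-1}+b/2).$$

The sequence $z_i$ moves monotonically from $b$ to $z_\infty=\gamma b/[2(1-\gamma)]\ge b/2$. In particular, $0\le x_i\le1/24$.

For $0\le i\le n$, put $y_i=3/4-x_i$ and create a state $o_i$ with two actions.

- *Gamble* pays $(1-\gamma)y_i$ and moves to an absorbing state of value $y_i+h$ or $y_i-h$, with equal probability.
- *Idle* pays $(1-\gamma)(y_i-b)$ and stays at $o_i$.

For every $\pi$ we have $(TV^\pi)(o_i)=V^*(o_i)=y_i$, so a search of any depth reports $y_i$. Gambling has loss $\gamma he_L=\lambda$. Idling has loss $(1-\gamma)b$ if the current policy gambles, and $b$ if it idles. Hence $o_i$ switches action at every iteration.

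Let $c_0=o_0$ and add states $c_1,\dots,c_n$, each with reward $\frac34(1-\gamma)$. At $c_i$, the action *descend* moves to $c_{i-1}$ and the action *leave* moves to $o_i$. Then $V^*(c_i)=3/4$. Both actions are deterministic, so by (3) the update at $c_i$ is greedy.

Define a policy $\sigma_k$ as follows. For $i\equiv k\pmod 2$, it idles at $o_i$ and, if $i\ge1$, leaves at $c_i$. For the other $i$, it gambles and descends. With $D=3/4-V^{\sigma_k}$ and $z_{-1}=0$,

$$\bigl(D(o_i),D(c_i)\bigr)=\begin{cases}(x_i+b,\ z_i),&i\equiv k,\\ (x_i,\ \gamma z_{i-1}),&i\not\equiv k.\end{cases}$$

Let $i\ge1$. If $i\not\equiv k$, then $D(o_i)=x_i<z_{i-1}=D(c_{i-1})$, so $c_i$ leaves next. If $i\equiv k$, then $D(c_{i-1})=\gamma z_{i-2}<z_{i-1}<x_i+b=D(o_i)$, so $c_i$ descends next. The update therefore maps $\sigma_k$ to $\sigma_{k+1}$ at every depth.

Start from $\sigma_0$. Every iterate loses at least $\gamma z_{n-1}$ at $c_n$. As $n\to\infty$, this tends to

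$$\gamma z_\infty\ge\frac{b}{8(1-\gamma)}=\frac1{192}\min\Bigl\{1,\frac1{(1-\gamma)^2\sqrt L}\Bigr\}.$$

A sufficiently large finite $n$ gives the claim. ∎

### B.3 Proof of Lemma 2

The claim is trivial for $L=1$, so let $L\ge2$. Write $V=V^\pi$, $\xi=\xi^\pi$, $P=P_{\pi^*}$, $T_*=T_{\pi^*}$ and $\operatorname{Var}f=Pf^2-(Pf)^2$. Let $U$ be the root value used in $\ell^\pi$.

We take $d$ finite and use only the inequality $U\ge T^dV$. For $U=V^*$ this holds for every finite $d$, so the case $d=\infty$ follows by taking a limit. Put

$$q=1-\gamma^d,\qquad\kappa=\frac1{L-1},\qquad\Xi=\sum_{t\ge0}\gamma^t\nu P^t\xi.$$

**Step 1: the concealed advantage.** Let $g=U-T_*V$ and $\sigma^2=\gamma^2\operatorname{Var}V/L$. By Jensen's inequality, the definition of $\xi$ and the Cauchy–Schwarz inequality,

$$U-V\le\ell^\pi(\cdot,\pi(\cdot))\le\xi+\ell^\pi(\cdot,\pi^*(\cdot))\le\xi+\sqrt{g^2+\sigma^2}.$$

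Hence

$$T_*V-V-\xi\le\sqrt{g^2+\sigma^2}-g. \tag{B.3}$$

The right side is nonincreasing in $g$.

**Step 2: adding in squares.** Define

$$Y_0=V,\qquad Y_j=\max\{V,\ T_*Y_{j-1}-\xi\},\qquad W_j=Y_j-V,\qquad X_j=1-Y_j.$$

By induction, $V\le Y_j\le T^jV\le1$. For $1\le j\le d$ we have $T_*Y_{j-1}\le T^jV\le U$, so $g\ge\gamma PW_{j-1}$. Substituting this lower bound in (B.3) gives

$$T_*Y_{j-1}-\xi-V=\gamma PW_{j-1}+(T_*V-V-\xi)\le\sqrt{(\gamma PW_{j-1})^2+\sigma^2}.$$

Since $W_j$ is the positive part of the left side,

$$W_j^2\le\gamma^2(PW_{j-1})^2+\gamma^2\operatorname{Var}V/L.$$

Now $V=1-X_{j-1}-W_{j-1}$. The triangle inequality for standard deviations and the inequality $(x+y)^2/L\le x^2+\kappa y^2$ give

$$\operatorname{Var}V/L\le\operatorname{Var}W_{j-1}+\kappa\operatorname{Var}X_{j-1}.$$

Therefore

$$W_j^2\le\gamma^2PW_{j-1}^2+\kappa\gamma^2\operatorname{Var}X_{j-1}. \tag{B.4}$$

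**Step 3: telescoping the variance.** Since $Y_j\ge T_*Y_{j-1}-\xi$ and rewards are nonnegative,

$$X_j\le\gamma PX_{j-1}+(1-\gamma)+\xi.$$

Using $x^2-z^2\le2x(x-z)$ and $0\le X_j\le1$, we get

$$X_j^2\le\gamma^2(PX_{j-1})^2+2(1-\gamma+\xi).$$

Add $\kappa$ times this inequality to (B.4), and use $\gamma^2\le\gamma$. The potential $\Phi_j=W_j^2+\kappa X_j^2$ then satisfies

$$\Phi_j\le\gamma P\Phi_{j-1}+2\kappa(1-\gamma+\xi).$$

Let $\xi_d=\sum_{t<d}\gamma^tP^t\xi$. We have $\Phi_0=\kappa X_0^2$ and $X_d^2=(X_0-W_d)^2\ge X_0^2-2W_d$. Iterating the recursion for $\Phi_j$ gives

$$W_d^2\le\kappa\bigl(\gamma^dP^dX_0^2-X_0^2\bigr)+2\kappa\,(W_d+q+\xi_d). \tag{B.5}$$

**Step 4: summing over windows.** The probability measure $\mu=q\sum_{i\ge0}\gamma^{id}\nu P^{id}$ satisfies $\gamma^d\mu P^d\le\mu$ and $\mu\xi_d=q\Xi$. Integrate (B.5) against $\mu$. The first term on the right has a nonpositive integral, and $(\mu W_d)^2\le\mu W_d^2$. With $y=\mu W_d/q$, this gives

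$$y^2\le\frac{2\kappa}{q}\,(y+1+\Xi). \tag{B.6}$$

The definition of $Y_j$ also gives $T_*^dV-V\le W_d+\xi_d$. Consequently,

$$\nu(V^*-V)=\sum_{i\ge0}\gamma^{id}\nu P^{id}(T_*^dV-V)\le y+\Xi.$$

Let $e=\nu(V^*-V)-\Xi$. We may assume $e>0$, so that $0<e\le y$ and $e+\Xi\le1$. The real numbers satisfying the quadratic inequality (B.6) form an interval containing $0$ and $y$, so this interval contains $e$. Hence

$$e^2\le\frac{2\kappa}{q}(e+1+\Xi)\le\frac{4\kappa}{q}\le\frac{8}{Lq}.$$

Thus $e\le3/\sqrt{Lq}$. ∎

### B.4 Proof of Theorem 3

A fixed point has $\xi^\pi=0$. The upper bound follows by applying Lemma 2 to each point mass $\nu$.

For the lower bound, let

$$q=1-\gamma^d,\qquad m=\min\{L,\lceil1/q\rceil\},\qquad h=\frac1{16\sqrt m},\qquad a=\frac h{2\sqrt L}.$$

If $d=\infty$, then $m=1$, and we read $0\cdot d$ as $0$.

**The MDP.** A state $(t,x)$ records a time $t$ and a wealth $x$, and pays $(1-\gamma)x$. It is a decision state if $t\in\{0,d,\dots,(m-1)d\}$ and $x\in[1/4,3/4]$. There are then two actions.

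- *Stop* moves to an absorbing state of value $x$.
- *Bet* moves to $(t+1,x+a+h)$ or $(t+1,x+a-h)$, with equal probability.

States at time $(m-1)d+1$ are absorbing. Every remaining state $(t,x)$ is passive and moves to $(t+1,x)$. We keep the finitely many states reachable from $(0,1/2)$. Since $a+h<1/4$, their wealth lies in $[0,1]$.

**FBTS learns to stop.** Consider a decision state, and suppose the current policy stops at all later ones. Every descendant then has value equal to its wealth. The $d-1$ steps after either action are passive, so the search reports $x+\gamma a$.

Stopping has loss $\gamma a$. By (4), betting has loss

$$\gamma he_L\ge\frac{\gamma h}{\sqrt{3L}}>\gamma a.$$

The update therefore stops. By backward induction over the decision times, FBTS reaches the policy that always stops within $m$ iterations and stays there. This policy has value $1/2$ at $(0,1/2)$.

**Betting is better.** Consider the policy that always bets. Its total drift is at most $ma=\sqrt{m/L}/32\le1/32$. By Kolmogorov's maximal inequality, the partial sums of $m$ independent steps $\pm h$ stay within $1/8$ of zero with probability at least $1-64mh^2=3/4$. On this event, all $m$ bets are placed.

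A bet at time $id$ raises the expected discounted return by $\gamma^{id+1}a$. Since $(m-1)q\le1$,

$$\sum_{i<m}\gamma^{id}=\sum_{i<m}(1-q)^i\ge\sum_{i<m}(1-iq)\ge\frac m2.$$

The gain over stopping is therefore at least

$$\frac34\,\gamma a\,\frac m2=\frac{3\gamma}{256}\sqrt{\frac mL}\ge\frac1{200}\min\Bigl\{1,\frac1{\sqrt{L(1-\gamma^d)}}\Bigr\}.\qquad∎$$
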